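\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Real{\operatorname{Re}}

\begin{document}

\title{Order versus degree for reduced models that depend polynomially on parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, up to constants, how many states a stable reduced model needs when its matrices are polynomials in the parameters. Consider bounded analytic families of linear systems, with a fixed number of parameters, that can be reduced at each parameter value to order $r$ with $\mathcal H_\infty$ error $\eps$ and poles in a normalized region. Fix $\theta\in(0,1)$, and let $q$ bound both the degree of the model and the modulus of its poles. For small $\eps$, and $q$ between a power of $r\log(1/\eps)$ and $1/\eps$, the worst-case order needed for error $\eps^\theta$ is $\Theta(r\log(1/\eps)/\log q)$. If the poles are unrestricted, a single state decides the outcome. With one parameter and $r$ at most a small power of $1/\eps$, order $r$ can require a degree that is a power of $1/\eps$, whereas order $r+1$ only requires a degree polynomial in $r\log(1/\eps)$. The latter construction also attains the pointwise balanced truncation bound, up to a small explicit remainder, with no gap condition on the Hankel singular values.
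\end{abstract}

\section{INTRODUCTION}
\label{intro}

Balanced truncation \cite{moore} replaces a stable linear system by a smaller one, which is again stable and whose error is bounded in advance \cite{enns,glover}. When the system depends on parameters, control design calls for a single reduced model in which they appear explicitly. Batlle and Roqueiro \cite{BR}, and Wittmuess \textit{et al.} \cite{witt}, obtain one by expanding the balancing procedure in a power series. The result has the order $r$ of the pointwise reduction, and its matrices are polynomials in the parameter. In \cite{BR} the Hankel singular values are assumed to be simple, the polynomial model may be unstable, and the estimation of its error is left open.

Behind this problem lies a question that concerns every method with polynomial output. If each member of an analytic family can be reduced to order $r$ with error $\eps$, what order and what degree does one stable model for the whole family need? Interpolation of reduced transfer functions \cite{baur} guarantees stability and accuracy, but on a tensor grid in $d$ parameters it uses $O(r\log^d(1/\eps))$ states. Matrix interpolation \cite{panzer}, power series for the projection bases \cite{gosea} and direct optimization \cite{farokhi,schw} keep the order fixed, but do not tell in advance which degree reaches the pointwise accuracy. The bounds of \cite{BDG} involve structured Gramians instead of the pointwise singular values. Other approaches are surveyed in \cite{BGW}.

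In this paper we answer the question in the worst case over a normalized class of analytic families, for a target error $\eps^\theta$ with $0<\theta<1$. If the degree and the modulus of the poles are at most $q$, and $q$ lies between a power of $r\log(1/\eps)$ and $1/\eps$, the order needed is
$$
\Theta\left(r\,\frac{\log(1/\eps)}{\log q}\right)
$$
for every fixed $d$. Thus the exponent $d$ of interpolation can be removed from the order, but keeping $O(r)$ states forces $q$ to be exponential in the number of correct digits. If fast poles are allowed, $r+1$ states ($r+d+1$ for $d\geq2$) and a degree polynomial in $r\log(1/\eps)$ give error $O(r\eps\log^{d+1}(1/\eps))$. With exactly $r$ states, which is the format of \cite{BR,witt}, the exponential degree cannot be avoided in general. We know of no earlier matching bounds for the order and degree of polynomial state-space models.

Section \ref{review} recalls the error bound for truncation and states the results. Section \ref{aux} builds an auxiliary reduced model whose matrices have a common denominator, and Section \ref{removal} removes that denominator in two ways, which give the two upper bounds. Section \ref{lower} obtains the lower bounds from a chain of all-pass filters. Section \ref{conclusions} discusses what remains open.

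\section{REVIEW OF BALANCED TRUNCATION AND STATEMENT OF THE PROBLEM}
\label{review}

Consider the system $\dot x=Ax+Bu$, $y=Cx$, with $A$ Hurwitz and transfer function $G$. Its Hankel singular values $\sigma_1\geq\sigma_2\geq\cdots$ are the square roots of the eigenvalues of the product of the two Gramians. Each is a $1$-Lipschitz function of $G$ in the $\mathcal H_\infty$ norm $\|\cdot\|_\infty$. Balanced truncation to order $r$, when $\sigma_r>\sigma_{r+1}$, has error at most $2\sum_{i>r}\sigma_i$. We need the following known version for Lyapunov inequalities (see \cite{BDG,SR}).

\begin{lemma}\label{trunc}
Let $A+A^T+BB^T<0$ and $A^TQ+QA+C^TC\leq0$, with $Q>0$ diagonal. Deleting any set of states leaves a Hurwitz system. The error is at most twice the sum of the distinct numbers $\sqrt{Q_{ii}}$ attached to the deleted states.
\end{lemma}
\begin{IEEEproof}
Both inequalities pass to the truncated system, so it is enough to delete a group of states with a common value $Q_{ii}=\sigma^2$. Pad the truncated state $\hat x$ with zeros. Then $\dot{\hat x}=A\hat x+Bu-v$, with $v$ supported on the deleted coordinates. For $x_\pm=x\pm\hat x$,
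$$
\tfrac{d}{dt}\,x_-^TQx_-\leq-|Cx_-|^2+2\sigma^2x^Tv,\qquad
\tfrac{d}{dt}\,|x_+|^2\leq4|u|^2-2x^Tv .
$$
Add $\sigma^2$ times the second inequality to the first and integrate from rest.
\end{IEEEproof}

Two elementary facts will be used repeatedly. First, if $A+A^T\leq-\mu I$, the resolvent is bounded by $2/\mu$ on the imaginary axis. Hence two such systems, with $\mu\leq1$, whose matrices have norms at most $M$, $M\geq1$, and differ by at most $\xi$, satisfy
\begin{equation}\label{pert}
\|G-\tilde G\|_\infty\leq 8M^2\xi/\mu^2 .
\end{equation}
Second, let $s_i$ be the eigenvalues of a Hurwitz matrix $A$ and put
\begin{equation}\label{blaschke}
\beta(s)=\prod_i\frac{s-s_i}{s+\bar s_i}.
\end{equation}
Then $|\beta|=1$ on the imaginary axis, and $\beta G$ is analytic and bounded by $\|G\|_\infty$ in the left half-plane. We also use Markov's inequality: a polynomial of degree $D$ bounded by $M$ on an interval of length $\ell$ has derivative at most $2D^2M/\ell$ there. See \cite{DL} for this and for the theorems of Bernstein and Jackson.

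Now let the parameter $m$ range over $K=[-1,1]^d$. Fix $0<\rho\leq1$ and put
$$
\Omega=\{m\in\mathbb C^d:\ \operatorname{dist}(m_j,[-1,1])<\rho\ \text{ for all } j\},\qquad L=\log(1/\eps).
$$
Let $G(m)$, $m\in K$, be real, stable, strictly proper rational transfer matrices, with Hankel singular values $\sigma_i(m)$. Their order and their numbers of inputs and outputs are arbitrary. We write $G\in\mathcal C(n,\eps)$ if:
\begin{enumerate}
\item $m\mapsto G(m)$ extends to a holomorphic map $\Omega\to\mathcal H_\infty$ with $\|G(m)\|_\infty\leq1$.
\item For each $m\in K$ there is a real strictly proper $G_m$ of order at most $n$, with poles in $\{|s|\leq1,\ \Real s\leq-\eps^2\}$, such that $\|G(m)-G_m\|_\infty\leq\eps$.
\end{enumerate}
The two bounds by $1$ fix the units of gain and time. No relation is assumed between the models $G_m$ at different points.

A \emph{model of order $k$ and degree $q$} is a triple $(\hat A,\hat B,\hat C)$ of real polynomial matrices in $m$, of total degree at most $q$, with $\hat A$ of size $k\times k$. It is \emph{stable} if $\hat A(m)$ is Hurwitz for all $m\in K$. Its \emph{error} is $\max_K\|G(m)-\hat G(m)\|_\infty$, and its \emph{speed} is the maximum over $K$ of the spectral radius of $\hat A(m)$.

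Fix $0<\theta<1$. Throughout the paper $\eps\leq\eps_0(d,\rho,\theta)$, and implied constants depend only on $d,\rho,\theta$. Let $k_*(r,q,\eps)$ be the least $k$ such that every $G\in\mathcal C(r,\eps)$ has a stable model of order at most $k$, degree $q$, speed at most $q$ and error at most $\eps^\theta$.

\begin{theorem}\label{main1}
There is $b_1=b_1(d,\theta)$ such that, for all integers $r\geq1$ and $q$ with $(rL)^{b_1}\leq q\leq1/\eps$,
$$
\frac{\theta^2}{288}\,\frac{rL}{\log q}\ \leq\ k_*(r,q,\eps)\ \leq\ 4(d+1)\,\frac{(r+d)L}{\log q}.
$$
The lower bound already holds for families with one input and one output that depend on a single parameter.
\end{theorem}

The second result places no restriction on the speed. Put
$$
k_0=r\quad\text{if } d=1,\qquad k_0=r+d\quad\text{if } d\geq2 .
$$

\begin{theorem}\label{main2}
(a) There is $b_2=b_2(d)$ such that, for $1\leq r\leq n$, every $G\in\mathcal C(n,\eps)$ has a stable model of order $k_0+1$ and degree at most $(nL)^{b_2}$ with
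\begin{equation}\label{bound}
\|G(m)-\hat G(m)\|_\infty\leq2\sum_{i=r+1}^n\sigma_i(m)+O(nL^{d+1}\eps)\qquad\text{for all } m\in K .
\end{equation}
(b) If $1\leq r\leq\eps^{-\theta^2/216}$, there is a scalar $G\in\mathcal C(r,\eps)$ for which every stable model of order at most $r$ and error at most $\eps^\theta$ has degree greater than $\eps^{-\theta^2/216}$.
\end{theorem}

For $n=r$ the sum in (\ref{bound}) is empty, and the error is below $\eps^\theta$ if $r\leq\eps^{-(1-\theta)/2}$. For $d=1$ and $r$ in both ranges, $r+1$ is therefore the first order at which a degree polynomial in $rL$ can be guaranteed. Taking instead for $n$ the order of the full system, one gets an estimate of the kind asked for in \cite{BR}, although for a different polynomial model.

\begin{corollary}\label{cor}
Let $A(m),B(m),C(m)$ be real analytic on $K$, with $A(m)$ Hurwitz of size $n$, and let $1\leq r\leq n$. There is $c>0$, depending on the system, such that for all large $q$ some stable model of order $k_0+1$ and degree $q$ satisfies
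$$
\|G(m)-\hat G(m)\|_\infty\leq2\sum_{i>r}\sigma_i(m)+\exp(-c\,q^{1/b_2})\qquad\text{for all } m\in K .
$$
\end{corollary}
\begin{IEEEproof}
The matrices extend to a complex neighborhood of $K$ on which $A$ stays Hurwitz. After scaling time and gain, the family belongs to $\mathcal C(n,\eps)$ for some $\rho$ and all small $\eps$, with $G_m=G(m)$. Apply Theorem \ref{main2}(a) with $L=q^{1/b_2}/n$.
\end{IEEEproof}

The singular values may cross or vanish anywhere in $K$.

\section{BALANCED TRUNCATION WITHOUT A GAP}
\label{aux}

Let $G\in\mathcal C(n,\eps)$ and $1\leq r\leq n$. In this section we construct an auxiliary system of order $k_0$ which satisfies (\ref{bound}) and is rational in $m$. We may assume $n\leq1/\eps$, since otherwise $(-I,0,0)$ satisfies (\ref{bound}).

\subsection{A realization with polynomial Gramians}

Tensor Chebyshev interpolation of degree $O(L)$ approximates $G$ on $K$ within $\eps$. Its Lebesgue constant is $O((\log L)^d)=O(L)$. Replacing the value at each node by the corresponding $G_m$, we obtain a family $G_1$ with
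\begin{equation}\label{G1}
\|G(m)-G_1(m)\|_\infty=O(L\eps),\qquad \|G_1(m)\|_\infty\leq2 .
\end{equation}
The parallel connection of the node models realizes $G_1$ with constant $A,B$ and a polynomial $C(m)$ of degree $O(L)$. Restrict it to the controllable subspace. If necessary, append controllable modes with poles in $[-1,-1/2]$ and no output, so that the order $n_1$ satisfies $n<n_1=O(nL^d)$. In suitable constant coordinates,
\begin{equation}\label{lyap}
A+A^T+BB^T=0,\qquad A^TQ(m)+Q(m)A+C^T(m)C(m)=0 .
\end{equation}
Here $Q$ is a polynomial of degree $O(L)$. Its eigenvalues $\lambda_1\geq\lambda_2\geq\cdots\geq0$ are the squared Hankel singular values of $G_1(m)$, so $\lambda_1\leq4$. Since the eigenvalues of $A$ have modulus at most $1$,
$$
\|B\|_F^2=-2\tr A\leq2n_1,\qquad
\|A\|_F^2=\tfrac12\|BB^T\|_F^2-\tr A^2\leq4n_1^2,\qquad
\|C\|^2\leq16n_1 .
$$

To gain a stability margin, put $\mu=\eps^3/n_1$ and $A_\mu=A-\mu I$. In the strip $-\eps^2/(4n_1)\leq\Real s\leq0$ each factor of (\ref{blaschke}) has modulus at least $1-1/(2n_1)$. Thus $|\beta|\geq1/2$ and $\|G_1\|\leq4$ there. By Cauchy's estimate, replacing $A$ by $A_\mu$ changes $G_1$ by at most $16\eps$.

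\subsection{Gradual removal of states}

For a matrix $U$ with $n_1$ rows and $\|U\|\leq1$, consider the system
$$
\mathcal S(U)=\big(U^T(A_\mu+I)U-I,\ \ U^TB,\ \ CU\big).
$$
Its state matrix $\hat A$ satisfies
\begin{equation}\label{diss}
\hat A+\hat A^T\leq-2\mu U^TU-2(I-U^TU)\leq-2\mu I .
\end{equation}
Its transfer function is $CF\big((s+1)I-(A_\mu+I)F\big)^{-1}B$ with $F=UU^T$, so it depends only on $UU^T$. Balanced truncation corresponds to taking for $F$ a spectral projector of $Q$, which can jump where eigenvalues cross. We use a continuous substitute.

Let $\chi(y)=\min(1,\max(0,y))$ and $\delta=\mu\eps^2/(6n_1)$. Define
\begin{equation}\label{W}
W=\chi\Big((r+1)I-\operatorname{Tr}_2\,\chi\big(I+(I\otimes Q-Q\otimes I)/\delta\big)\Big),
\end{equation}
where $\operatorname{Tr}_2$ is the partial trace over the second factor. In an orthonormal eigenbasis of $Q(m)$, the matrix $W$ is diagonal, with entries
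$$
w_i=\chi\Big(r+1-\sum_l\chi\big(1+(\lambda_l-\lambda_i)/\delta\big)\Big).
$$
Hence $w_i=0$ for $i>r$, and $w_i=1$ if $\lambda_i\geq\lambda_{r+1}+\delta$. In particular $\operatorname{rank}W\leq r$.

To bound the error of $\mathcal S(W)$, fix $m$ and work in this eigenbasis. Form $Q'$ from $Q$ by lowering all the eigenvalues in $[\lambda_{r+1},\lambda_{r+1}+\delta)$ to $\lambda_{r+1}$, and then adding $\eps^2I$. From (\ref{lyap}) and $\|A_\mu\|\leq3n_1$,
$$
A_\mu+A_\mu^T+BB^T<0,\qquad
A_\mu^TQ'+Q'A_\mu+C^TC\leq(-2\mu\eps^2+6n_1\delta)I<0 .
$$
For each $i$ with $w_i<1$, append a decoupled state $\dot{\tilde x}_i=-\tilde x_i$, and give it the weight $Q'_{ii}$. Then pass to the coordinates
$$
w_ix_i+\sqrt{1-w_i^2}\,\tilde x_i,\qquad -\sqrt{1-w_i^2}\,x_i+w_i\tilde x_i .
$$
These rotations preserve both the identity and the diagonal weight matrix, so Lemma \ref{trunc} applies. Deleting the second coordinate of every pair leaves exactly $\mathcal S(W)$. All the deleted weights belong to $\{\lambda_j+\eps^2:j>r\}$, so the deletion costs at most $2\sum_{j>r}(\sqrt{\lambda_j}+\eps)$.

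By (\ref{G1}) we have $\sqrt{\lambda_j}\leq\sigma_j(m)+O(L\eps)$, and $\sigma_j(m)\leq\eps$ for $j>n$. There are at most $n_1$ terms, and therefore $\mathcal S(W)$ satisfies (\ref{bound}).

\subsection{Rational approximation}

The degree of a rational matrix will mean the largest degree of its numerators and of a common scalar denominator without zeros in $K$. Call a matrix function on $K$, built from the data above, \emph{tame} if:
\begin{itemize}
\item its dimensions are $O((nL)^b)$, and its norm and Lipschitz constant are at most $\eps^{-O(1)}$;
\item for each fixed $a>0$ it is uniformly within $\eps^a$ of a rational matrix of degree $O((nL)^b)$.
\end{itemize}
Implied constants may depend on fixed accuracy exponents such as $a$. The exponent $b$ may change from line to line, but it depends only on $d$.

The matrices $Q$ and $C$ are tame, by Markov's inequality. Tameness is preserved by a bounded number of sums, products, Kronecker products, transpositions and partial traces. It is also preserved by a sum of $O((nL)^b)$ uniformly tame terms, as one sees by multiplying the denominators.

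Furthermore, if $X$ is tame and symmetric, then $f(X)$ is tame for $f=\chi$ and for $f(y)=(|y|+\nu)^{-1/2}$, where $\eps^{O(1)}\leq\nu\leq1$. The Lipschitz bound follows from the inequality $\|f(X)-f(Y)\|_F\leq\operatorname{Lip}(f)\|X-Y\|_F$ for symmetric matrices \cite{bhatia}.

For the approximation we use Newman's theorem \cite{newman}: for $j\geq5$ there is an even rational function of degree at most $j+1$ within $3e^{-\sqrt j}$ of $|y|$ on $[-1,1]$. Being even, it also yields an approximation of $\sqrt y$ on $[0,1]$. Since $\chi(y)=(|y|-|y-1|+1)/2$, scaling and composition give rational approximants $\tilde f$ of both functions, of degree $O(L^4)$ and any fixed accuracy $\eps^a$, on intervals of length $\eps^{-O(1)}$. Let $\tilde X$ be a sufficiently accurate symmetric rational approximant of $X$. Then $\tilde f(\tilde X)$ approximates $f(X)$. By Cramer's rule, its degree is at most the product of $\deg\tilde f$, $\deg\tilde X$ and the size of $X$.

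In particular, (\ref{W}) shows that $W$ is tame.

\subsection{A factor with $k_0$ columns}

The system $\mathcal S(W)$ still has $n_1$ states. We now find a tame $U$ with $k_0$ columns, $\|U\|\leq1$, and $UU^T$ close to $W^2$. We use a Gaussian sketch that does not depend on the parameter, as in \cite{KL}, together with a general position argument. For a constant $Z\in\mathbb R^{n_1\times k_0}$, put
$$
U_Z=W^2Z\,(Z^TW^2Z+\nu I)^{-1/2}.
$$
Completing the square gives
\begin{equation}\label{ridge}
x^T(W^2-U_ZU_Z^T)x=\min_y\big\{|W(x-Zy)|^2+\nu|y|^2\big\},
\end{equation}
so that $U_ZU_Z^T\leq W^2\leq I$.

Let $\xi=\eps^a$, with $a$ to be fixed below. Let $\kappa_W\geq1$ bound the Lipschitz constant of $W$, and put $M=3\sqrt{n_1k_0}$. For $0<\eta<1$, take $\nu=\xi\eta^2/2$ and a net in $K$ of mesh $\xi\eta/(4\kappa_WM)$. It has $\eps^{-O(1)}\eta^{-d}$ points. At each net point $m'$ choose an $r\times n_1$ matrix $\Pi$ with orthonormal rows whose span contains the range of $W(m')$. Say that $Z$ is \emph{good} at $m'$ if the $r$th singular value of $\Pi Z$ is at least $\eta$.

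Suppose that $Z$ is good at $m'$ and $\|Z\|\leq M$. For a unit vector $x$ there is $y$ with $\Pi Zy=\Pi x$ and $|y|\leq1/\eta$, and then $W(m')(x-Zy)=0$. At the points $m$ within one mesh of $m'$ we get $|W(m)(x-Zy)|\leq\xi/2$. By (\ref{ridge}),
\begin{equation}\label{close}
\|W^2-U_ZU_Z^T\|\leq\xi\quad\text{at those points.}
\end{equation}

Let $Z$ have independent standard Gaussian entries. Then $\|Z\|>M$ has probability at most $1/9$. If $Z$ is not good at $m'$, some row of the Gaussian matrix $\Pi Z$ lies within $\sqrt r\,\eta$ of the span of the others. This has probability at most $r(\sqrt r\,\eta)^{k_0-r+1}$.

For $d\geq2$ the exponent is $d+1$. A union bound, with $\eta$ a sufficiently high fixed power of $\eps$, gives a $Z$ of norm at most $M$ that is good at all net points. We take $U=U_Z$.

For $d=1$ take two independent matrices $Z_1,Z_2$. Both fail at a given point with probability at most $r^3\eta^2$. The same union bound gives tame $U_1,U_2$, with $r$ columns, such that at each $m$ one of them satisfies (\ref{close}). It remains to switch between them.

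The functions $e_j=\tr(W^2-U_jU_j^T)\geq0$ are tame, and $\min(e_1,e_2)\leq n_1\xi$. Approximate $e_1-e_2$ within $\xi$ by a rational function. Its sign changes $x_1<\cdots<x_J$, with $J=O((nL)^b)$, divide $[-1,1]$ into closed intervals numbered $0,\ldots,J$. On the $i$th interval one fixed index $j(i)$ has $e_{j(i)}\leq2n_1\xi$. Now, for matrices $Y,Y'$ of equal size, with $P=YY^T$ and $P'=Y'Y'^T$,
$$
\min_{O^TO=I}\|Y-Y'O\|_F^2=\tr P+\tr P'-2\|P^{1/2}P'^{1/2}\|_1
\leq\|P^{1/2}-P'^{1/2}\|_F^2\leq\|P-P'\|_1 .
$$
Here $\|\cdot\|_1$ is the trace norm, and the last step is the Powers--St{\o}rmer inequality \cite{PS}. We can therefore choose constant orthogonal matrices $O_i$, one after another, so that $V_i=U_{j(i)}O_i$ satisfies $\|V_i(x_i)-V_{i-1}(x_i)\|\leq2\sqrt{n_1\xi}$. Let $\kappa_U\geq1$ bound the Lipschitz constants of $U_1,U_2$, and put
$$
U(m)=V_0(m)+\sum_{i=1}^J\chi\big(\kappa_U(m-x_i)/\xi\big)\,\big(V_i(m)-V_{i-1}(m)\big).
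$$
This matrix is tame. It is a convex combination of the $V_i$, so $\|U\|\leq1$. On the $l$th interval, $U-V_l$ involves only the terms with $0\leq m-x_i<\xi/\kappa_U$, and each has norm at most $2\sqrt{n_1\xi}+2\xi$.

In all cases, then, $\|UU^T-W^2\|=O((nL)^b\sqrt\xi)$. The systems $\mathcal S(U)$ and $\mathcal S((UU^T)^{1/2})$ have the same transfer function, and $\|(UU^T)^{1/2}-W\|\leq\|UU^T-W^2\|^{1/2}$ \cite{bhatia}. Since $b$ does not depend on $a$, we may fix $a$ so large that, by (\ref{pert}) and (\ref{diss}), this transfer function is within $\eps$ of that of $\mathcal S(W)$. Finally, replace $U$ by a sufficiently accurate rational approximant, and square the denominator to make it positive. We have proved the following.

\begin{proposition}\label{rational}
There is a system $(\hat A,\hat B,\hat C)=(A_0,B_0,C_0)/p$ of order $k_0$ that satisfies (\ref{bound}). Here $A_0,B_0,C_0$ and the scalar $p$ are real polynomials of degree at most $D=(nL)^b$, with $b=b(d)$. On $K$ one has $p>0$, the norms of $\hat A,\hat B,\hat C$ are at most $D$, and $\hat A+\hat A^T\leq-\mu I$ with $\eps^{O(1)}\leq\mu\leq1$.
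\end{proposition}

\section{REMOVAL OF THE DENOMINATOR}
\label{removal}

The complex zeros of $p$ may lie extremely close to $K$, so one cannot simply approximate $1/p$ by a polynomial of low degree. We describe two ways around this.

\subsection{Power series and extrapolation: the upper bound in Theorem \ref{main1}}

The idea is to expand the auxiliary system at a point where $p$ is largest, and to reach other parameter values by extrapolating the transfer function along rays from that point. Extrapolation along a ray is one-dimensional whatever $d$ is. This is an approximate counterpart of Strassen's elimination of divisions \cite{strassen}; a related algebraic device appears in \cite{CM}.

Apply Proposition \ref{rational} with $n=r$. Increasing $b$, we may assume that its transfer function $\hat G$ has error at most $D\eps$.

Put $g=2/\lceil2(d+1)\sqrt q\,\rceil$. For $\alpha=0,\ldots,d$, the \emph{walls} of grid $\alpha$ are the hyperplanes $m_j=-1+ig$ with $i\equiv\alpha$ modulo $d+1$. They cut $K$ into closed boxes with sides between $g$ and $q^{-1/2}$. Each coordinate of a point is at distance less than $g/2$ from at most one wall. Hence every $m\in K$ is at distance at least $g/2$ from all the walls of some grid.

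In a box $X$ choose $m_X$ maximizing $p$. For $m\in X$ write $m(\tau)=m_X+\tau(m-m_X)$. On $0\leq\tau\leq1$, the polynomial $p(m(\tau))$ is bounded by $p(m_X)$, and the numerators are bounded by $Dp(m_X)$. Iterating Markov's inequality, their $j$th derivatives at $\tau=0$ are at most $(2D^2)^j$ times these bounds. For complex $|\tau|\leq1/(8D^2)$ it follows that
$$
|p(m(\tau))-p(m_X)|\leq(e^{1/4}-1)\,p(m_X),
$$
and that the numerators are at most $e^{1/4}Dp(m_X)$. So $\hat A,\hat B,\hat C$, evaluated at $m(\tau)$, are holomorphic and bounded by $2D$ on this disc. Put $\tau_0=1/(16D^2)$. Their Taylor polynomials of total degree $l$ at $m_X$ then have error at most $2D\,2^{-l}$ at the points $m(\tau)$, $0\leq\tau\leq\tau_0$.

Now set $N=\lceil3L/\log q\rceil\leq4L/\log q$ and, for $j=1,\ldots,N$,
$$
\tau_j=\frac{j\tau_0}{N},\qquad \gamma_j=\prod_{i\neq j}\frac{1-\tau_i}{\tau_j-\tau_i}.
$$
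Then $P(1)=\sum_j\gamma_jP(\tau_j)$ for every polynomial $P$ of degree less than $N$, and
$$
\sum_j|\gamma_j|\leq\frac{(2N/\tau_0)^{N-1}}{(N-1)!}\leq\Gamma:=(32eD^2)^N .
$$
The original family $G(m(\tau))$ is holomorphic and bounded by $1$ on the much larger disc $|\tau|<\rho\sqrt q$, which contains $|\tau|\leq q^{1/3}$. Its Taylor polynomial of degree $N-1$ in $\tau$ therefore has error at most $2q^{-N/3}\leq2\eps$ for $|\tau|\leq1$. Consequently, for $m\in X$,
\begin{equation}\label{extra}
\Big\|G(m)-\sum_{j=1}^N\gamma_j\,\hat G(m(\tau_j))\Big\|_\infty\leq2(1+\Gamma)\eps+\Gamma D\eps\leq5\Gamma D\eps .
\end{equation}
Since $\log D\leq(b/b_1)\log q$ and $\log q\leq L$, a large enough $b_1$ gives
\begin{equation}\label{ampl}
\Gamma D\leq\eps^{-(1-\theta)/2}.
\end{equation}

It remains to let the boxes of one grid share the same states. Given two subsets of $K$ at distance at least $g/4$, and $0<\xi<1/2$, there is a polynomial $K\to[0,1]$ of degree $O(g^{-1}\log(1/\xi))$ that is at most $\xi$ on the first and at least $1-\xi$ on the second. Indeed, Jackson's theorem gives one of degree $O(1/g)$ for $\xi=1/5$. One composes it with the polynomial $y\mapsto\Pr\{\operatorname{Binomial}(i,y)>i/2\}$, where $i=O(\log(1/\xi))$ suffices by Hoeffding's inequality.

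Call the \emph{core} of $X$ the set of its points at distance at least $g/4$ from the walls of its grid. Let $\psi_X$ be such a cutoff, at least $1-\xi$ on the core and at most $\xi$ on the other boxes of that grid. Let $(A_{X,j},B_{X,j},C_{X,j})$ be the Taylor polynomials above, evaluated at $m(\tau_j)$ and regarded as polynomials in $m$. Summing over the boxes of grid $\alpha$, define
$$
A_{\alpha,j}=-I+\sum_X\psi_X(A_{X,j}+I),\qquad
B_{\alpha,j}=\sum_X\psi_XB_{X,j},\qquad
C_{\alpha,j}=\sum_X\psi_XC_{X,j}.
$$

Fix a large exponent $a$, and take $l=O(L)$ with $2D\,2^{-l}\leq\eps^a/2$. By the Chebyshev growth bound in each variable, the Taylor polynomials are bounded on all of $K$ by $\exp(O(L\log q))$. There are $O(q^{d/2})$ boxes. So we can take $\log(1/\xi)=O(L\log q)$ in such a way that, for $m\in X$, the triple just defined is within $\eps^a$ of
$$
\psi_X(m)\,(\hat A,\hat B,\hat C)(m(\tau_j))+(1-\psi_X(m))\,(-I,0,0).
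$$
For $a$ large, it follows that $A_{\alpha,j}+A_{\alpha,j}^T\leq-\mu I/2$ on $K$ and that the three norms are at most $2D$. The transfer function $G_{\alpha,j}$ has norm at most $16D^2/\mu$ on $K$. By (\ref{pert}), on each core it is within $\eps$ of $\hat G(m(\tau_j))$.

Finally, let $u_\alpha$ be a cutoff that is at most $\xi$ within $g/4$ of the walls of grid $\alpha$, and at least $1-\xi$ at distance $g/2$ or more from them. Put $\phi_\alpha=u_\alpha\prod_{\alpha'<\alpha}(1-u_{\alpha'})$. These weights are nonnegative on $K$, and their sum $1-\prod_\alpha(1-u_\alpha)$ lies in $[1-\xi,1]$. Our model is the parallel connection
$$
\sum_{\alpha=0}^d\phi_\alpha\sum_{j=1}^N\gamma_j\,G_{\alpha,j},
$$
with the scalar weights absorbed in the output matrix. It is stable and has order $(d+1)Nk_0$. Since $\phi_\alpha\leq\xi$ outside the cores of grid $\alpha$, (\ref{extra}) and (\ref{ampl}) bound its error by
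$$
5\Gamma D\eps+\Gamma\eps+O(\xi\Gamma D^2/\mu)\leq7\Gamma D\eps\leq\eps^\theta .
$$
Its speed is at most $2D$ and its degree is $O(\sqrt q\,L\log q)$. Both are at most $q$ if $b_1$ is large. This proves the upper bound in Theorem \ref{main1}.

\subsection{One fast state: proof of Theorem \ref{main2}(a)}

The second method is a singular perturbation \cite{KKO}, arranged so that the matrix multiplying the derivative has a polynomial inverse. Write $k=k_0$. Dividing the state by $p$ puts the system of Proposition \ref{rational} in the form
$$
p^2\dot x=pA_0x+B_0u,\qquad y=C_0x .
$$
Let $S$ be the matrix of a cycle of length $k+1$, with one sign changed if necessary so that $\det S=1$. For $\kappa>0$ put
$$
E_\kappa=\diag(p^2I_k,0)+\kappa S,\qquad
\tilde A=\diag(pA_0,-1),\qquad
\tilde B=\begin{pmatrix}B_0\\0\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}C_0&0\end{pmatrix}.
$$
Only the identity and the full cycle can contribute to the expansion of $\det E_\kappa$, and the identity contributes zero. Hence $\det E_\kappa=\kappa^{k+1}$ does not depend on $m$, and
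\begin{equation}\label{fast}
(E_\kappa^{-1}\tilde A,\ E_\kappa^{-1}\tilde B,\ \tilde C)
\end{equation}
is a polynomial model of order $k+1$. Its degree is at most $2(k+1)D$, whatever the value of $\kappa$.

The reciprocals of its poles are the roots of $P_\kappa(v)=\det(E_\kappa-v\tilde A)$. This polynomial has degree $k+1$, and its leading coefficient does not vanish on $K$. At $\kappa=0$ it has $k$ roots in the open left half-plane and a simple root at $0$, with $P_0'(0)=p^{2k}>0$. For small $\kappa>0$ we have $P_\kappa(0)>0$, so the simple root moves to a negative real number $-\tau$. By compactness of $K$, the model (\ref{fast}) is stable for all small $\kappa$, and $\tau\to0$ uniformly on $K$ as $\kappa\to0$.

We can thus write $\det(sE_\kappa-\tilde A)=(1+\tau s)\Delta_\kappa(s)$. Here $\Delta_\kappa$ has degree $k$, and its coefficients converge uniformly on $K$ to those of the Hurwitz polynomial $\Delta_0=p^{2k}\det(sI-\hat A)$. The numerator $R_\kappa=\tilde C\operatorname{adj}(sE_\kappa-\tilde A)\tilde B$ has degree at most $k$ in $s$, and its coefficients also converge uniformly. Therefore $R_\kappa/\Delta_\kappa\to R_0/\Delta_0=\hat G$ in $\mathcal H_\infty$, uniformly on $K$. Since $\hat G$ is strictly proper, the same holds after division by $1+\tau s$. For $\kappa$ small enough, (\ref{fast}) is within $\eps$ of $\hat G$ on $K$. This proves Theorem \ref{main2}(a).

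\section{LOWER BOUNDS: A CHAIN OF ALL-PASS FILTERS}
\label{lower}

It is enough to take $d=1$, since a family may ignore the other parameters. We construct a family that has order $r$ up to an error $\eps$, but whose $r$ effective poles follow a law with a singularity at $m=0$. They leave the stability region only where the gain has already fallen below $\eps$. A polynomial model must follow them elsewhere, and this will force it to have many states.

\subsection{The family}

Let $q\geq\max(10,r)$ be an integer, and put
$$
N=\left\lfloor\frac{\theta L}{72\log q}\right\rfloor .
$$
Assume for now that $N\geq1$, and let $t=\eps^{1/N}\leq q^{-72}$ and $c_N=2^{-N-2}$. The function $\zeta=(1+s)/(1-s)$ maps the left half-plane onto the unit disc. With $z=\zeta^r$, the function $z^{-1}$ is a stable all-pass filter of order $r$. Tapping a chain of $N$ such filters gives
$$
H(m,s)=c_N\sum_{j=0}^{N-1}t^j\,m^{N-j}\,z^{-j-1},\qquad G(m,s)=H(m,s)-H(m,\infty).
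$$
For complex $|m|\leq2$ we have $\|G(m)\|_\infty<1$. For $|m|\leq2t$ we have $\|G(m)\|_\infty<t^N=\eps$. For real $|m|\geq2t$, summing the geometric series gives
\begin{equation}\label{geom}
\Big\|H(m)-\frac{c_Nm^N}{z-t/m}\Big\|_\infty\leq2c_Nt^N\leq\frac\eps4 .
\end{equation}
The approximant in (\ref{geom}) has order $r$, and its strictly proper part is within $\eps/2$ of $G(m)$. Its poles satisfy $|z|\leq1/2$, and
\begin{equation}\label{region}
|z(s)|\leq\tfrac12\quad\Longrightarrow\quad|\zeta|\leq1-\tfrac1{2r}\quad\Longrightarrow\quad|s|\leq4r,\ \ \Real s\leq-\tfrac1{4r}.
\end{equation}
Since $r\leq q\leq\eps^{-1/72}$, the rescaled family $G(m,4rs)$ belongs to $\mathcal C(r,\eps)$. We keep working with the unscaled one. This multiplies speeds by $4r$ and changes nothing else.

\subsection{A determinant inequality}

Consider a stable model of $G$ with order $k\leq q$, degree $q$ and error at most $\eps^\theta$. Put $m_0=2q^{-18}$ and fix $m$ with $m_0\leq|m|\leq1$. Write $z_0=t/m$, so that $|z_0|\leq1/4$. Let $s_i$ be the eigenvalues of $\hat A(m)$, let $z_i=z(s_i)$, and let $\beta$ be as in (\ref{blaschke}). By (\ref{geom}),
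$$
\Big|\frac{c_Nm^N}{z-z_0}-H(m,\infty)-\hat G(m)\Big|\leq2\eps^\theta
$$
on the imaginary axis. Multiplying by $(z-z_0)\beta/(c_Nm^N)$, we obtain
\begin{equation}\label{division}
\beta=(z-z_0)f+v,\qquad f=\frac{\beta\,\big(H(m,\infty)+\hat G(m)\big)}{c_Nm^N}.
\end{equation}
The functions $f$ and $v$ are rational and bounded in the closed left half-plane. By the maximum principle,
$$
|v|\leq10\,\eps^\theta q^{18N}\leq\eta:=10\,\eps^{3\theta/4}
$$
there. In particular, $|\beta|\leq\eta$ at the $r$ solutions of $\zeta^r=z_0$. In the disc variable, $|\beta|=\prod_i|\zeta-\zeta(s_i)|/|1-\overline{\zeta(s_i)}\zeta|$. Multiplying over the $r$ solutions gives
$$
\prod_{i=1}^k\frac{|z_0-z_i|}{|1-\bar z_iz_0|}\leq\eta^r .
$$
Since $|m|\,|1-\bar z_iz_0|\leq|m|+t$, we conclude that
\begin{equation}\label{prod}
\prod_{i=1}^k|t-mz_i|\leq\eta^r\qquad\text{for } m_0\leq|m|\leq\tfrac12 .
\end{equation}

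At $m=0$ the same product equals $t^k$, wherever the poles are. To compare the two values, let $\Delta(m)=\det(I-\hat A(m))>0$ and consider
$$
F(m)=\det\big(t(I-\hat A)^r-m(I+\hat A)^r\big)=\Delta(m)^r\prod_{i=1}^k(t-mz_i).
$$
This is a polynomial of degree at most $k(rq+1)\leq2q^3$.

Suppose that the speed is at most $\Lambda=12q^2$. We show that $\Delta^r$ is then almost constant near $0$. The matrix $Y=(\hat A+\Lambda^2I)/(1+\Lambda^2)$ has spectral radius at most $\omega=\Lambda/\sqrt{1+\Lambda^2}$, and
$$
\log\Delta=k\log(1+\Lambda^2)-\sum_{j\geq1}\frac{\tr Y^j}{j}.
$$
Each $\tr Y^j$ is a polynomial of degree at most $jq$, bounded by $k\omega^j$ on $[-1,1]$. By Bernstein's inequality its derivative is at most $2jqk\omega^j$ for $|m|\leq1/2$. On that interval, therefore,
$$
r\,|(\log\Delta)'|\leq\frac{2rqk}{1-\omega}\leq4rqk(1+\Lambda^2)\leq580\,q^7\leq q^{10}.
$$
Together with (\ref{prod}), this gives $|F(m)|\leq e\,\Delta(0)^r\eta^r$ for $m_0\leq|m|\leq q^{-10}$.

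Let $M$ be the maximum of $|F|$ on $[-q^{-10},q^{-10}]$. Markov's inequality gives $|F'|\leq4q^{16}M$, so $F$ changes by at most $M/2$ over a distance $m_0$. Hence
$$
t^k\Delta(0)^r=F(0)\leq M\leq2e\,\Delta(0)^r\eta^r .
$$
Thus $t^{k/r}\leq6\eta\leq\eps^{\theta/2}$. Recalling that $t=\eps^{1/N}$, we have proved that
\begin{equation}\label{key}
k\geq\tfrac12\,\theta Nr\qquad\text{whenever the speed is at most } 12q^2 .
\end{equation}

\subsection{The lower bound in Theorem \ref{main1}}

A model of speed at most $q$ for the rescaled family gives one of speed at most $4rq\leq12q^2$ for $G$. If $k>rL$ there is nothing to prove. Otherwise $k\leq q$, and (\ref{key}) applies. Since $N\geq\theta L/(144\log q)$ when $N\geq1$, the bound follows.

If $N=0$, the claimed bound is less than $r$. In that case use the constant family $\frac12(z^{-1}-(-1)^r)$, rescaled as before. It has $r$ Hankel singular values equal to $1/2$, so every model with error at most $\eps^\theta$ has at least $r$ states. This completes the proof of Theorem \ref{main1}.

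\subsection{Proof of Theorem \ref{main2}(b)}

Take $q=\lfloor\eps^{-\theta^2/216}\rfloor$, so that $N>3/\theta-1>2/\theta$. Suppose that $G$ has a stable model of order at most $r$, degree $q$ and error at most $\eps^\theta$. Adding decoupled stable states, we may assume $k=r$. We show that the speed is then bounded automatically.

Let $m_0\leq|m|\leq1$. By Rouch\'e's theorem applied to (\ref{division}), the function $(z-z_0)f$ has exactly $r$ zeros in the left half-plane. The factor $z-z_0$ accounts for all of them, so $f$ has none. On the boundary, $|f|\geq(1-\eta)/(5/4)\geq1/2$, and hence $|f|\geq1/2$ inside as well. Evaluating (\ref{division}) at $s_i$ gives $|z_i-z_0|\leq2\eta$. Thus $|z_i|\leq1/2$, and $|s_i|\leq4r$ by (\ref{region}).

The coefficient of $s^{r-j}$ in $\det(sI-\hat A(m))$ is a polynomial of degree at most $q^2$. We have just bounded it by $(4r^2)^j$ for $m_0\leq|m|\leq1$. Since $q^4m_0\leq1/2$, Markov's inequality bounds it by $2(4r^2)^j$ on all of $[-1,1]$. Every root then has modulus at most $12r^2\leq12q^2$. Now (\ref{key}) gives $r=k\geq\theta Nr/2>r$, a contradiction. This completes the proof of Theorem \ref{main2}.

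\section{CONCLUSIONS}
\label{conclusions}

We have determined, up to constants and within the range of Theorem \ref{main1}, the worst-case order of a stable polynomial model whose degree and speed are bounded by $q$. The number of parameters enters the order only through a polynomial factor. It still affects the smallest admissible degree and the number of coefficients. Without a bound on the speed, one extra state in the one-parameter case is enough to approach the balanced truncation bound on the whole parameter interval, at the rate given in Corollary \ref{cor}.

The fast pole that this state introduces cannot be avoided in general. By Theorem \ref{main1}, a method that always uses $O(r)$ states must sometimes produce a degree or a speed as large as a power of $1/\eps$. Where stiffness is unacceptable, one must either accept more states or keep a denominator, as in Proposition \ref{rational}.

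These are worst-case statements, and a particular family may be well served by a short power series, as in the example of \cite{BR}. We have not optimized the exponents $b_1$ and $b_2$, nor studied the numerical conditioning of the constructions. Three questions remain open: the order needed for degrees below $(rL)^{b_1}$, the exact trade-off when degree and speed are given different bounds, and the best dependence of the constants on $d$ and $\theta$.

\begin{thebibliography}{99}

\bibitem{moore} B.~C. Moore, ``Principal component analysis in linear systems: controllability, observability, and model reduction,'' \emph{IEEE Trans. Automat. Control}, vol.~26, pp.~17--32, 1981.

\bibitem{enns} D.~F. Enns, ``Model reduction with balanced realizations: an error bound and a frequency weighted generalization,'' in \emph{Proc. 23rd IEEE Conf. Decision and Control}, 1984, pp.~127--132.

\bibitem{glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, pp.~1115--1193, 1984.

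\bibitem{BR} C.~Batlle and N.~Roqueiro, ``Balanced model order reduction for systems depending on a parameter,'' arXiv:1604.08086, 2016.

\bibitem{witt} P.~Wittmuess, C.~Tarin, A.~Keck, E.~Arnold, and O.~Sawodny, ``Parametric model order reduction via balanced truncation with Taylor series representation,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~3438--3451, 2016.

\bibitem{baur} U.~Baur and P.~Benner, ``Modellreduktion f\"ur parametrisierte Systeme durch balanciertes Abschneiden und Interpolation,'' \emph{at-Automatisierungstechnik}, vol.~57, pp.~411--419, 2009.

\bibitem{panzer} H.~Panzer, J.~Mohring, R.~Eid, and B.~Lohmann, ``Parametric model order reduction by matrix interpolation,'' \emph{at-Automatisierungstechnik}, vol.~58, pp.~475--484, 2010.

\bibitem{gosea} I.~V. Gosea, S.~Gugercin, and B.~Unger, ``Parametric model reduction via rational interpolation along parameters,'' arXiv:2104.01016, 2021.

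\bibitem{farokhi} F.~Farokhi, H.~Sandberg, and K.~H. Johansson, ``Complexity reduction for parameter-dependent linear systems,'' arXiv:1209.5077, 2012.

\bibitem{schw} P.~Schwerdtner and M.~Schaller, ``Structured optimization-based model order reduction for parametric systems,'' arXiv:2209.05101, 2022.

\bibitem{BDG} C.~L. Beck, J.~Doyle, and K.~Glover, ``Model reduction of multidimensional and uncertain systems,'' \emph{IEEE Trans. Automat. Control}, vol.~41, pp.~1466--1477, 1996.

\bibitem{BGW} P.~Benner, S.~Gugercin, and K.~Willcox, ``A survey of projection-based model reduction methods for parametric dynamical systems,'' \emph{SIAM Review}, vol.~57, pp.~483--531, 2015.

\bibitem{SR} H.~Sandberg and A.~Rantzer, ``Balanced truncation of linear time-varying systems,'' \emph{IEEE Trans. Automat. Control}, vol.~49, pp.~217--229, 2004.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

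\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{newman} D.~J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol.~11, pp.~11--14, 1964.

\bibitem{KL} D.~Kressner and H.~Y. Lam, ``Randomized low-rank approximation of parameter-dependent matrices,'' arXiv:2302.12761, 2023.

\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Comm. Math. Phys.}, vol.~16, pp.~1--33, 1970.

\bibitem{strassen} V.~Strassen, ``Vermeidung von Divisionen,'' \emph{J. Reine Angew. Math.}, vol.~264, pp.~184--202, 1973.

\bibitem{CM} A.~Cohen and G.~Moshkovitz, ``Partition and analytic rank are equivalent over large fields,'' \emph{Duke Math. J.}, vol.~172, 2023.

\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

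\end{thebibliography}

\end{document}
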